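# A SHARP BOUND FOR THE MINIMAX GAP IN TERMS OF MARGINAL JUMPS AND DIMENSION

Claude

*Autonomous unpublished manuscript*

Throughout, $X$ and $Y$ are nonempty convex subsets of real Hausdorff locally convex spaces. A function $f:X\times Y\to\overline{\mathbb R}$ is *quasi-concave-convex* when all the sets $\{x: f(x,y)\ge r\}$ and $\{y: f(x,y)\le r\}$ are convex. Bassanezi and Greco [1] showed that, for $Y$ compact and finite-dimensional, Sion's equality $\inf_Y\sup_X f=\sup_X\inf_Y f$ (see [8]) does not require semicontinuity of the sections of such a function. It is enough that, for all open $V\subset Y$ and $U\subset X$, the marginal functions
$$\varphi_V(x)=\inf_{y\in V}f(x,y)\qquad\text{and}\qquad \psi_U(y)=\sup_{x\in U}f(x,y)$$
be upper and lower semicontinuous, respectively.

In this note we ask how large the gap between $\inf_Y\sup_X f$ and $\sup_X\inf_Y f$ can be when the marginal functions are allowed small jumps. Given real numbers $\alpha,\beta\ge0$, call $f$ *$(\alpha,\beta)$-marginally u.s.c./l.s.c.* if
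$$\overline{\{\varphi_V\ge r\}}\subset\{\varphi_V\ge r-\alpha\}\qquad\text{and}\qquad\overline{\{\psi_U\le r\}}\subset\{\psi_U\le r+\beta\}$$
for all real $r$ and all open $V\subset Y$, $U\subset X$. The hypothesis of [1] is the case $\alpha=\beta=0$.

If $Y$ is compact and these bounds are imposed on the jumps of the sections of $f$, the gap is at most $\alpha+\beta$ in every dimension (see the final Remark). With marginal jumps, the gap reaches $\alpha+\beta$ on a square and grows with the dimension.

**Example 1.** Let $X=Y=[0,1]$ and $c=\alpha+\beta$. Put
$$f(0,0)=c,\qquad f(0,1)=0,\qquad f(x,0)=0\ \ (x>0),\qquad f(1,y)=c\ \ (y>0),$$
and $f=\alpha$ elsewhere. Every section is monotone, so $f$ is quasi-concave-convex. For nonempty open $V$, the function $\varphi_V$ is nonnegative, and on $(0,1)$ it is identically $0$ or identically $\alpha$. For nonempty open $U$, the function $\psi_U$ is at most $c$, and on $(0,1)$ it is identically $c$ or identically $c-\beta$. Thus $f$ is $(\alpha,\beta)$-marginally u.s.c./l.s.c., while $\sup_X\inf_Yf=0$ and $\inf_Y\sup_Xf=c$. $\square$

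**Example 2.** Let $n\ge1$ and $p\in\{n,n+1\}$. Let $X$ and $Y$ be simplices of dimensions $p$ and $n$, with vertices numbered from $0$. For a point $z$ of either simplex, let $\nu(z)$ be the largest index of a positive barycentric coordinate of $z$. Then:

- $\nu(tz+(1-t)z')=\max\{\nu(z),\nu(z')\}$ for $0<t<1$;
- $\nu\ge\nu(z)$ near $z$;
- on every neighbourhood of $z$, the function $\nu$ takes all its values larger than $\nu(z)$.

Put $c=(p-1)\alpha+n\beta$, $r_i=\max\{i-1,0\}\,\alpha$ and $s_j=c-j\beta$, so that
$$0=r_0=r_1\le\dots\le r_p=s_n\le\dots\le s_0=c.$$
For $0\le i\le p$ and $0\le j\le n$, define $k(i,j)$ by the first line of the table. The other two lines are computed from it.
$$\begin{array}{l|cccc}
 & i<j & i=j & i=j+1 & i\ge j+2\\ \hline
k(i,j) & s_i & r_i & s_{i-1} & 0\\
m(i,j):=\min_{j'\ge j}k(i,j') & s_i & r_i & r_i & 0\\
M(i,j):=\max_{i'\ge i}k(i',j) & s_i & s_i & s_{i-1} & 0
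\end{array}$$

Let $f(x,y)=k(\nu(x),\nu(y))$. On a segment, a section of $f$ takes only the values it takes at the endpoints, so $f$ is quasi-concave-convex. For nonempty open $V$ and $U$ we have
$$\varphi_V(x)=m(\nu(x),\min\nolimits_V\nu),\qquad \psi_U(y)=M(\min\nolimits_U\nu,\nu(y)).$$
The table gives $m(i',j)\le m(i,j)+\alpha$ for $i'\ge i$, and $M(i,j')\ge M(i,j)-\beta$ for $j'\ge j$. Hence $f$ is $(\alpha,\beta)$-marginally u.s.c./l.s.c. Finally, $m(i,0)=0$ and $M(0,j)=c$ for all $i,j$. Therefore $\sup_X\inf_Yf=0$ and $\inf_Y\sup_Xf=c$. $\square$

These examples are extremal.

**Gap Theorem.** *Let $Y$ be compact and of finite dimension $n$, and let $\alpha,\beta\ge0$. Let $\mathcal F$ be the class of quasi-concave-convex, $(\alpha,\beta)$-marginally u.s.c./l.s.c. functions on $X\times Y$.*

(a) *Every $f\in\mathcal F$ satisfies*
$$\inf_Y\sup_Xf\le\sup_X\inf_Yf+n(\alpha+\beta).$$

(b) *If $n\ge2$ and $X$ is also compact and of dimension $n$, then every $f\in\mathcal F$ satisfies*
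$$\inf_Y\sup_Xf\le\sup_X\inf_Yf+n(\alpha+\beta)-\min\{\alpha,\beta\}.$$

(c) *Some real-valued $f\in\mathcal F$ gives equality in* (a) *whenever $\dim X>n$ or $\dim X=n\le1$. Some real-valued $f\in\mathcal F$ gives equality in* (b) *for every pair $X,Y$ considered there.*

Replacing $f$ by $(y,x)\mapsto-f(x,y)$ exchanges $X$ with $Y$ and $\alpha$ with $\beta$. So the theorem determines the largest possible gap on every pair of compact convex sets of which at least one is finite-dimensional. For $\alpha=\beta=0$, part (a) is the Minimax Theorem of [1].

Further minimax results under weakened semicontinuity are due to Greco and Moschen [6] and to Greco and Horvath [5], but we know of no earlier estimate of the gap by marginal jumps. The idea of measuring the failure of an existence theorem by the size of the discontinuities goes back at least to Klee [7]. The nearest dimension-dependent result is Brown's [3]: $n$ iterations of a lower limit operation decide whether a convex-valued multifunction from a paracompact space into $\mathbb R^n$ has a continuous selection. Applied in both variables and combined with Brouwer's theorem, it leads to the bound $\alpha\dim Y+\beta\dim X$ when both sets are compact and finite-dimensional. We shall not use it. Our induction by hyperplane sections is adapted from [1], and part (b) rests on an additional argument in the plane.

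We shall deduce the Gap Theorem from a coincidence theorem for finite sequences of multifunctions, for which we need some definitions and four lemmas. As in [1, 4], a multifunction $\Phi:X\twoheadrightarrow Y$ is *concave-convex* if all the sets $\Phi x$ and $\{x:y\notin\Phi x\}$ are convex. The second condition says that $\Phi x\subset\Phi x'\cup\Phi x''$ for $x\in[x',x'']$. The *lower limit* $\mathbf{Li}\,\Phi x$ consists of those $y\in Y$ each of whose neighbourhoods meets $\Phi x'$ for all $x'$ sufficiently near $x$.

A *$k$-chain* from $X$ to $Y$ is a sequence $\Phi_0\subset\dots\subset\Phi_k$ of multifunctions such that $\Phi_0$ has nonempty values and
$$\Phi_i\subset\mathbf{Li}\,\Phi_{i+1}\qquad(0\le i<k).$$
The chain is *concave-convex* if all its terms are. For $k\geq1$, deleting $\Phi_0$ leaves a $(k-1)$-chain. The displayed inclusions persist when the domain is restricted, and when all values are intersected with a fixed open set.

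Two multifunctions $\Omega:X\twoheadrightarrow Y$ and $\Gamma:Y\twoheadrightarrow X$ *have a coincidence* if $y\in\Omega x$ and $x\in\Gamma y$ for some $(x,y)$. A hyperplane of $\mathbb R^n$ *cuts* a set if that set has points in both of its open half-spaces.

The first lemma is the form of Greco's result [4, Theorem 2.5] that is used in [1]. We include a proof based on Browder's fixed point theorem [2]: a multifunction of a nonempty compact convex set into itself has a fixed point if its values are nonempty and convex and its inverse images of points are open.

**Lemma 1.** *Let $Y$ be compact, and let $\Phi:X\twoheadrightarrow Y$ be concave-convex with $\mathbf{Li}\,\Phi x\ne\emptyset$ for all $x$. Then $\bigcap_{x\in X}\overline{\Phi x}\ne\emptyset$.*

**Proof.** Suppose not. By compactness there are finitely many points $x_i\in X$, $y_i\in Y$ and open convex neighbourhoods $W_i$ of $0$ such that the sets $y_i+W_i$ cover $Y$ and $\Phi x_i$ misses $y_i+2W_i$. Let $W=\bigcap_iW_i$, and let $P$ be the convex hull of the $x_i$. For $(x,y)\in P\times Y$, put
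$$A(x)=\{y'\in Y:\ \Phi x''\text{ meets }y'+W\text{ for all }x''\text{ near }x\},$$
$$B(y)=\{x'\in P:\ \Phi x'\text{ misses }y''+W\text{ for all }y''\text{ near }y\}.$$
Both sets are convex, because $\Phi$ is concave-convex. Both are nonempty, because $A(x)\supset\mathbf{Li}\,\Phi x$, and $x_i\in B(y)$ when $y\in y_i+W_i$. By construction, $(x,y)\mapsto B(y)\times A(x)$ has open inverse images of points. At a fixed point $(x,y)$, the set $\Phi x$ both meets and misses $y+W$, which is absurd. $\square$

The next lemma is the version for chains of [1, Lemma 1].

**Lemma 2.** *Let $(\Phi_i)$ be a concave-convex $k$-chain from $X$ to $Y\subset\mathbb R^n$. Let $V$ be an open ball, and let $H$ be a hyperplane that cuts $\Phi_0x\cap V$ for every $x\in X$. Then the multifunctions $x\mapsto\Phi_ix\cap V\cap H$ form a concave-convex $k$-chain from $X$ to $Y\cap\overline V\cap H$.*

**Proof.** These multifunctions are nested and concave-convex, and their values are nonempty by convexity. Let $i<k$ and $y\in\Phi_ix\cap V\cap H$, and let $N\subset V$ be an open ball about $y$. Since $H$ cuts the convex set $\Phi_ix$, which contains $y$, it cuts $\Phi_ix\cap N$. From $\Phi_ix\subset\mathbf{Li}\,\Phi_{i+1}x$ it follows that $H$ cuts $\Phi_{i+1}x'\cap N$ for all $x'$ near $x$. This set is convex, so it meets $H$. $\square$

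**Lemma 3.** *Let $q_0,q_1$ be distinct points of $\mathbb R^n$. For an open ball $B$ about $q_1$, an open ball $V$ and a hyperplane $H$, consider the property*
$$H\text{ cuts }C\cap V\text{ for every convex set }C\text{ with }q_0\in\overline C\text{ and }C\cap B\ne\emptyset.\tag{1}$$

(i) *There is a $B$ such that, for every $V$ centred at $q_0$, some $H$ satisfies* (1).

(ii) *For every $V$ centred at $q_1$, some $B$ and $H$ satisfy* (1).

**Proof.** Assume $q_0=0$, and take a linear form $\ell$ with $\ell(q_1)=1$. An open set that meets $\overline C$ meets $C$. So it suffices that $H$ cut $[0,z]\cap V$ for every $z\in B$.

For (i), choose $B$ on which $\ell>1/2$. Given $V$, choose $\theta\in(0,1)$ with $\theta B\subset V$. Then $H=\{\ell=\theta/2\}$ strictly separates $0$ from $\theta z$.

For (ii), choose $0<\theta<t<1$ with $\theta q_1\in V$, and let $H=\{\ell=t\}$. Take $B$ so small that $z,\theta z\in V$ and $\ell(\theta z)<t<\ell(z)$ for all $z\in B$. $\square$

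**Lemma 4.** *Let $\Phi:X\twoheadrightarrow Y$ be concave-convex, let $a\in X$, and let $q_0,q_1$ be distinct points of $Y$. Suppose that $q_0\in\overline{\Phi x}$ for all $x$, that $q_1\in\mathbf{Li}\,\Phi a$, and that $\Phi a$ lies on the line $L$ through $q_0$ and $q_1$. Then, for each $x\in X$ and each $q$ in the open segment $(q_0,q_1)$,*
$$q\in\overline{\Phi(a+t(x-a))}\quad\text{for all sufficiently small }t>0.$$

**Proof.** Write $x(t)=a+t(x-a)$. If $q_1\in\overline{\Phi x(t)}$ for all $t\in(0,1]$, the assertion follows by convexity. Otherwise some neighbourhood $N$ of $q_1$ misses $\Phi x(\tau)$ for some $\tau\in(0,1]$. Shrink $N$ so that $q\in[q_0,z]$ for all $z\in N\cap L$.

For $0<t<\tau$ we have $\Phi x(t)\subset\Phi a\cup\Phi x(\tau)$, whence $\Phi x(t)\cap N\subset L$. For small $t$ this intersection contains a point $z$, because $q_1\in\mathbf{Li}\,\Phi a$. Then $q\in[q_0,z]\subset\overline{\Phi x(t)}$. $\square$

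**Coincidence Theorem.** *Let $Y\subset\mathbb R^n$ be compact. Let $(\Omega_i)$ be a concave-convex $n$-chain from $X$ to $Y$, and let $(\Gamma_j)$ be an $n$-chain from $Y$ to $X$.*

(a) *$\Omega_n$ and $\Gamma_n$ have a coincidence.*

(b) *Suppose in addition that $n\ge2$, that $X$ is a compact subset of $\mathbb R^n$, and that $(\Gamma_j)$ is concave-convex. Then at least one of the pairs $(\Omega_n,\Gamma_{n-1})$ and $(\Omega_{n-1},\Gamma_n)$ has a coincidence.*

The Intersection Theorem of [1] is part (a) for constant chains. In the notation of that paper, one takes $\Omega_i=\Omega$ and $\Gamma_jy=\{x:y\notin\Delta x\}$.

**Proof.** (a) We use induction on $n$. If $n=0$, then $Y=\{y\}$, and any $x\in\Gamma_0y$ gives a coincidence.

Let $n\ge1$. Since $\mathbf{Li}\,\Omega_1\supset\Omega_0$, Lemma 1 provides $y_0\in\bigcap_x\overline{\Omega_1x}$. Choose $x_1\in\Gamma_0y_0$ and $y_1\in\Omega_0x_1$. If $y_1=y_0$, we are done. Otherwise let $B$ be the ball given by Lemma 3(i) for $q_0=y_0$, $q_1=y_1$.

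As $y_1\in\mathbf{Li}\,\Omega_1x_1$, there is a convex open neighbourhood $U$ of $x_1$ in $X$ such that $\Omega_1x$ meets $B$ for all $x\in U$. As $x_1\in\mathbf{Li}\,\Gamma_1y_0$, there is an open ball $V$ about $y_0$ such that $\Gamma_1y$ meets $U$ for all $y\in Y\cap\overline V$. By the choice of $B$, a single hyperplane $H$ cuts $\Omega_1x\cap V$ for all $x\in U$.

Put $Y'=Y\cap\overline V\cap H$. By Lemma 2, the multifunctions $x\mapsto\Omega_{i+1}x\cap V\cap H$ form a concave-convex $(n-1)$-chain from $U$ to $Y'$. The multifunctions $y\mapsto\Gamma_{j+1}y\cap U$ form an $(n-1)$-chain from $Y'$ to $U$. Identifying $H$ with $\mathbb R^{n-1}$, we obtain a coincidence of their last terms, and hence of $\Omega_n$ and $\Gamma_n$.

(b) Suppose that neither pair has a coincidence. In particular, $\Omega_1$ and $\Gamma_1$ have none. Lemma 1 provides
$$y_0\in\bigcap_{x\in X}\overline{\Omega_1x},\qquad x_0\in\bigcap_{y\in Y}\overline{\Gamma_1y}.\tag{2}$$
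Either $y_0\notin\Omega_0x_0$ or $x_0\notin\Gamma_0y_0$. By symmetry we assume the former, and we fix $y_1\in\Omega_0x_0$. Thus $y_1\ne y_0$ and $y_1\in\mathbf{Li}\,\Omega_1x_0$. We derive a contradiction by induction on $n$.

First let $n=2$. With interiors taken in $\mathbb R^2$, we claim that
$$y\in\operatorname{int}\Omega_1x\ \Longrightarrow\ x\notin\overline{\Gamma_1y},\tag{3}$$
$$x\in\operatorname{int}\Gamma_1y\ \Longrightarrow\ y\notin\overline{\Omega_1x}.\tag{4}$$
Indeed, if $y\in\operatorname{int}\Omega_1x$, then $y$ is interior to a triangle with vertices in $\mathbf{Li}\,\Omega_2x$. By convexity, $y\in\Omega_2x'$ for all $x'$ near $x$, and none of these $x'$ can belong to $\Gamma_1y$. This proves (3), and (4) is symmetric.

By (2) and (3), the convex set $\Omega_1x_0$ has empty interior. Its closure contains $y_0$ and $y_1$, so it lies on the line through these points and contains $(y_0,y_1)$. Fix $y_3\in(y_0,y_1)$ and $y_2\in(y_0,y_3)$. Lemma 4 and (2) show that, for each $x\in X$,
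$$[y_0,y_3]\subset\overline{\Omega_1(x_0+t(x-x_0))}\quad\text{for all small }t>0.\tag{5}$$

The set $\Gamma_1y_2$ also has empty interior. For if $x$ were an interior point, then by (2) so would be $x_0+t(x-x_0)$ for every $t\in(0,1]$, and (5) would contradict (4). Choose $x_1\in\Gamma_0y_2$. Since $y_2\in\Omega_1x_0$, we have $x_1\ne x_0$. Consequently $\Gamma_1y_2$ lies on the line through $x_0$ and $x_1$, and it contains $(x_0,x_1)$.

By (5), there is $x_2\in(x_0,x_1)$ with $[y_0,y_3]\subset\overline{\Omega_1x_2}$. As $x_2\in\Gamma_1y_2$, we have $y_2\notin\Omega_1x_2$. A convex subset of a line whose closure contains $[y_0,y_3]$ must contain $y_2$. Hence $\Omega_1x_2$ does not lie on a line, and so it has an interior point $y$. Since $y_2\in\overline{\Omega_1x_2}$,
$$y(t):=y_2+t(y-y_2)\in\operatorname{int}\Omega_1x_2\qquad(0<t\le1).$$
Now apply Lemma 4 to $\Gamma_1$, with $a=y_2$, $q_0=x_0$, $q_1=x_1$ and $q=x_2$. It gives $x_2\in\overline{\Gamma_1y(t)}$ for small $t>0$, contrary to (3). This settles the case $n=2$.

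Now let $n\ge3$, and assume (b) in dimension $n-1$. This time we cut both $X$ and $Y$. Choose $x_1\in\Gamma_0y_1$. Then $x_1\ne x_0$ and $x_1\in\mathbf{Li}\,\Gamma_1y_1$. Make the following choices, in this order:

1. a ball $B'$ about $x_1$, by Lemma 3(i) for $q_0=x_0$, $q_1=x_1$;
2. an open ball $V$ about $y_1$ such that $\Gamma_1y$ meets $B'$ for all $y\in Y\cap\overline V$;
3. a ball $B$ about $y_1$ and a hyperplane $H$, by Lemma 3(ii) for $q_0=y_0$, $q_1=y_1$ and this $V$;
4. an open ball $U$ about $x_0$ such that $\Omega_1x$ meets $B$ for all $x\in X\cap\overline U$;
5. a hyperplane $H'$, given by Lemma 3(i) for the balls $B'$ and $U$.

By (1) and (2), $H$ cuts $\Omega_1x\cap V$ for all $x\in X\cap\overline U$, and $H'$ cuts $\Gamma_1y\cap U$ for all $y\in Y\cap\overline V$. In particular, the compact convex sets $X'=X\cap\overline U\cap H'$ and $Y'=Y\cap\overline V\cap H$ are nonempty. By Lemma 2,
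$$x\mapsto\Omega_{i+1}x\cap V\cap H\qquad\text{and}\qquad y\mapsto\Gamma_{j+1}y\cap U\cap H'$$
are concave-convex $(n-1)$-chains from $X'$ to $Y'$ and from $Y'$ to $X'$. The inductive hypothesis yields a coincidence of $(\Omega_n,\Gamma_{n-1})$ or of $(\Omega_{n-1},\Gamma_n)$, a contradiction. $\square$

**Proof of the Gap Theorem.** Identify $Y$, and in (b) also $X$, with a subset of $\mathbb R^n$. For $f\in\mathcal F$ and real numbers $r,s$, define
$$\Omega_ix=\{y:f(x,y)<r+i\alpha\},\qquad\Gamma_jy=\{x:f(x,y)>s-j\beta\}.\tag{6}$$
These multifunctions are concave-convex and increase with the index. If $\Omega_ix$ meets an open set $V\subset Y$, then $\varphi_V(x)<r+i\alpha$. So $x$ lies outside the closure of $\{\varphi_V\ge r+(i+1)\alpha\}$, and $\Omega_{i+1}x'$ meets $V$ for all $x'$ near $x$. Thus $\Omega_i\subset\mathbf{Li}\,\Omega_{i+1}$, and in the same way $\Gamma_j\subset\mathbf{Li}\,\Gamma_{j+1}$. Moreover, a coincidence of $\Omega_i$ and $\Gamma_j$ implies
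$$s-r<i\alpha+j\beta.\tag{7}$$

Take real numbers $r>\sup_X\inf_Yf$ and $s<\inf_Y\sup_Xf$. (If this is impossible, (a) and (b) are trivial.) Then $\Omega_0$ and $\Gamma_0$ have nonempty values, so (6) defines two concave-convex $n$-chains. By the Coincidence Theorem, (7) holds with $(i,j)=(n,n)$. Under the hypotheses of (b), it holds with $(i,j)=(n,n-1)$ or $(n-1,n)$. Letting $r$ decrease to $\sup_X\inf_Yf$ and $s$ increase to $\inf_Y\sup_Xf$ proves (a) and (b).

For (c), a constant function will do when $n=0$. For $n\ge1$, choose simplices $S\subset X$, $T\subset Y$ and a function $g:S\times T\to[0,c]$ as follows:

- if $\dim X=n=1$, use Example 1;
- if $\dim X>n$, use Example 2 with $p=n+1$;
- in the situation of (b), assume by symmetry that $\alpha\le\beta$, and use Example 2 with $p=n$.

In each case $c$ is the asserted value of the gap. Extend $g$ to $X\times Y$ by setting
$$f=g\ \text{ on }S\times T,\qquad f=c\ \text{ on }S\times(Y\setminus T),\qquad f=0\ \text{ on }(X\setminus S)\times Y.$$
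Since $0\le g\le c$, the function $f$ is quasi-concave-convex, with $\sup_X\inf_Yf=0$ and $\inf_Y\sup_Xf=c$.

For nonempty open $V$, the function $\varphi_V$ vanishes off the closed set $S$. On $S$ it is either the constant $c$ or the marginal function of $g$ over $V\cap T$. For nonempty open $U$, the function $\psi_U$ vanishes identically if $U$ misses $S$. Otherwise it equals $c$ off the closed set $T$, and on $T$ it is the marginal function of $g$ over $U\cap S$. Hence $f$ inherits both marginal conditions from $g$, and $f\in\mathcal F$. $\square$

The same method compares the two regularizations considered in [1, Example 2] and [4],
$$f^{+-}(x,y)=\liminf_{y'\to y}\limsup_{x'\to x}f(x',y'),\qquad f^{-+}(x,y)=\limsup_{x'\to x}\liminf_{y'\to y}f(x',y'),$$
where the limits are taken along full (unpunctured) neighbourhoods.

**Corollary.** *If $Y$ is compact and of finite dimension $n$, then every $f\in\mathcal F$ satisfies $f^{+-}\le f^{-+}+n(\alpha+\beta)$ on $X\times Y$. In Example 2 with $p=n+1$, equality holds at the pair of vertices numbered $0$.*

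**Proof.** Let $r,s$ be real numbers with $f^{-+}(x_0,y_0)<r$ and $f^{+-}(x_0,y_0)>s$, and use the multifunctions (6). There is a convex open neighbourhood $U$ of $x_0$ in $X$ such that $y_0\in\overline{\Omega_0x}$ for $x\in U$. There is also an open ball $V$ about $y_0$ such that $x_0\in\overline{\Gamma_0y}$ for $y\in Y\cap\overline V$. Part (a) of the Coincidence Theorem applies to the chains $x\mapsto\Omega_ix\cap V$ and $y\mapsto\Gamma_jy\cap U$ between $U$ and $Y\cap\overline V$. By (7), $s-r<n(\alpha+\beta)$, which proves the inequality. At the indicated point of Example 2, the identities $m(i,0)=0$ and $M(0,j)=c$ give $f^{-+}=0$ and $f^{+-}=c$. $\square$

**Remark.** The factor $n$ disappears as soon as the bound $\beta$ is imposed on sections. Let $Y$ be compact, of any dimension, and let $f$ be quasi-concave-convex and $(\alpha,\beta)$-marginally u.s.c./l.s.c. Suppose also that
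$$\overline{\{y:f(x,y)\le t\}}\subset\{y:f(x,y)\le t+\beta\}\qquad(x\in X,\ t\in\mathbb R).$$
For real $r>\sup_X\inf_Yf$, Lemma 1 gives $y_0\in\bigcap_x\overline{\Omega_1x}$, with $\Omega_1$ as in (6). Then $f(x,y_0)\le r+\alpha+\beta$ for all $x$, and so $\inf_Y\sup_Xf\le\sup_X\inf_Yf+\alpha+\beta$.
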